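# Near-minimax rates for outcome-free weighting with high-dimensional logistic propensity scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weights for observational studies are usually computed from treatments and covariates alone. For regularized calibrated propensity scores with sample size $n$ and $p$ covariates, Tan (2017) bounded the error of the weighted mean by a slow rate $\{\log(p)/n\}^{1/4}$ and, under $s$-sparsity and a compatibility condition, by a fast rate $\{s\log(p)/n\}^{1/2}$. We determine how much any other choice of weights can gain. Assume bounded covariates with an unknown distribution, a bounded outcome with an arbitrary regression function, and a correctly specified logistic propensity score whose coefficients are $s$-sparse and bounded in $L_1$ norm. Up to powers of $\log(np)$, the minimax error over all outcome-free weights, of either sign, is

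$$n^{-1/2}+n^{-1}\min\{(s\bar p)^{1/2},\ \bar p^{3/4}\},\qquad \bar p=\min(n,p).$$

Thus both of Tan's rates reappear as lower bounds, up to logarithms, as soon as $p\ge n$. Under the $L_1$ bound alone, weighting loses the root-$n$ rate at about $p=n^{2/3}$. In contrast, an estimator that is nonlinear in the outcomes attains $n^{-1/2}$ up to logarithms for all $p$. For $p\le n$, so does a weighting estimator that knows the covariate distribution.

## 1 Introduction

An attraction of propensity score methods is that the adjustment for confounding can be completed before any outcome is examined (Rubin 2008). One set of weights then serves for every outcome. This applies to inverse probability weighting (IPW), matching, subclassification, entropy balancing (Hainmueller 2012), and stable balancing (Zubizarreta 2015).

Tan (2017) extended this approach to high-dimensional data by minimizing a calibration loss with a Lasso penalty. His Corollary 3 gives the two rates quoted above without any model for the outcome. Both are slower than $n^{-1/2}$, and later work has reduced the error in two ways. Wang & Shah (2024) obtained root-$n$ consistency for $s=o(\sqrt n/\log p)$ with a correction that depends nonlinearly on the outcomes. Su et al. (2023) kept the estimator linear in the outcomes and obtained root-$n$ consistency up to about $p=n^{2/3}$, for sub-gaussian covariates with a well-conditioned information matrix.

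These results leave two questions. The first is whether Tan's rates reflect the Lasso and the calibration loss, or are forced on every method that computes its weights without outcomes. The second is at what dimension such methods begin to lose accuracy. Ordinary minimax lower bounds answer neither question, because unrestricted estimators do much better.

In this article, we answer both questions up to logarithmic factors, for bounded data and a correctly specified logistic model with $L_1$-bounded coefficients. First, we prove that once $p$ exceeds $n$ by a power of $\log n$, every weighting estimator has worst-case error at least about $(s/n)^{1/2}$ for $s\le\sqrt n$. The bound holds with probability tending to one. Placing the construction in a small subpopulation gives a lower bound in every dimension, including the rate $p^{3/4}/n$ for $p\le n$.

Second, we construct weights that match the lower bound. They combine a second-order correction with a preliminary propensity score that is accurate in the $L_4$ norm. Two variants of the estimator show what is gained by knowing the covariate distribution and by using the outcomes.

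Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope and related work. Proofs are in the Supplementary Material.

## 2 Background: weighting estimators

Let $(T_i,X_i,T_iY_i)$, $i=1,\ldots,n$, be independent copies of $(T,X,TY)$. Here $T\in\{0,1\}$ is the treatment, $X\in\mathbb R^p$ is the covariate vector, and $Y$ equals the potential outcome $Y^1$ when $T=1$. The parameter is $\mu^1=E(Y^1)$. Write $f(x)=(1,x^\top)^\top$ and

$$\pi(x;\gamma)=[1+\exp\{-\gamma^\top f(x)\}]^{-1},\qquad \gamma=(\gamma_0,\gamma_1,\ldots,\gamma_p)^\top .$$

Fix $M>0$. Let $\Gamma$ be the set of $\gamma$ with $\|\gamma\|_1\le M$ and at most $s$ nonzero entries among $\gamma_1,\ldots,\gamma_p$. Let $\mathcal P(p,s)$ be the class of distributions such that:

- (i) $T$ and $Y^1$ are independent given $X$;
- (ii) $X\in[-1,1]^p$ and $|Y^1|\le1$;
- (iii) $P(T=1\mid X)=\pi(X;\gamma^*)$ for some $\gamma^*\in\Gamma$.

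Strict overlap follows from (ii) and (iii). Nothing further is assumed about the law of $X$ or about $m^*(X)=E(Y^1\mid X)$. Taking $s=p$ removes the sparsity restriction.

A *weighting estimator* has the form

$$\hat\mu=\sum_{i=1}^nT_iw_iY_i, \tag{1}$$

where $w_1,\ldots,w_n$ are real measurable functions of $\{(T_i,X_i):i\le n\}$ and possibly of independent random numbers. The weights may be negative and need not sum to one. Besides the methods in Section 1, this covers regression and augmented IPW estimators built on a linear smoother, provided that all tuning ignores the outcomes.

The minimax error of weighting is

$$R(n,p,s)=\inf\Big\{\varepsilon:\ \sup_{P\in\mathcal P(p,s)}P(|\hat\mu-\mu^1|>\varepsilon)\le\tfrac14\ \text{ for some }\hat\mu\text{ of the form (1)}\Big\}.$$

Throughout, $n\ge6$, $\bar p=\min(n,p)$ and $L=\log(np)$. Positive constants $c$ and $C$ depend at most on $M$. An unsubscripted $\|\cdot\|$ is the Euclidean or operator norm.

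## 3 Theory and methods

### 3.1 Overview

Define

$$r(n,p,s)=\frac1{\sqrt n}+\frac{\min\{(s\bar p)^{1/2},\ \bar p^{3/4}\}}{n}.$$

**Proposition 1.** *For all $n\ge6$ and $1\le s\le p$,*

$$c\,(\log n)^{-41}\,r(n,p,s)\ \le\ R(n,p,s)\ \le\ C\,L^{3/2}\,r(n,p,s).$$

We have not optimized the powers of the logarithms. For $p\ge n$, the rate $r$ is of order $\min\{(s/n)^{1/2},n^{-1/4}\}$, which is the smaller of Tan's two rates without their logarithms. Substituting $s=p$ gives the following.

**Corollary 1.** *Let $s=p=\lceil n^a\rceil$ for fixed $a>0$. Then $R(n,p,p)=n^{-b+o(1)}$, where $b=1/2$ for $a\le2/3$, $b=1-3a/4$ for $2/3\le a\le1$, and $b=1/4$ for $a\ge1$.*

The table compares Corollary 1 with the upper bounds in Proposition 4 below, omitting logarithms.

| Estimator | $a\le\frac23$ | $\frac23\le a\le1$ | $1\le a\le\frac32$ | $a\ge\frac32$ |
|---|---|---|---|---|
| Weighting (minimax) | $n^{-1/2}$ | $p^{3/4}/n$ | $n^{-1/4}$ | $n^{-1/4}$ |
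| Weighting, law of $X$ known (upper bound) | $n^{-1/2}$ | $n^{-1/2}$ | $p^{1/2}/n$ | $n^{-1/4}$ |
| Nonlinear in outcomes (upper bound) | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

### 3.2 Lower bound

The main step concerns dimensions slightly above the sample size.

**Proposition 2.** *Let $K=\lceil(\log n)^2\rceil$. As $n\to\infty$, uniformly over $p\ge nK^7$, real $s\in[2K,\sqrt n]$ and weighting estimators $\hat\mu$,*

$$\sup_{P\in\mathcal P(p,s)}P\big\{|\hat\mu-\mu^1|>K^{-15}(s/n)^{1/2}\big\}\to1 .$$

*The supremum may be restricted to distributions with $\gamma_0^*=0$, $E(X)=0$, and all eigenvalues of $E(XX^\top)$ in $[K^{-6}/10,\ 37K^{-2}]$.*

These distributions meet the design condition for Tan's slow rate. They also satisfy his compatibility condition with a constant that is at least an inverse power of $\log n$.

Here is an informal account of the proof. Write $W_i=T_iw_i$, let $\mathbf X$ be the $n\times p$ covariate matrix, and let $S=\mathbf X^\top(T-\pi)$ be the logistic score, where $T$ and $\pi$ now denote $n$-vectors. Accurate weights must have sum near one and small Euclidean norm.

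Draw $\gamma^*$ from a sparse prior, and let $\psi$ be a discrete version of the negative gradient of its log density. Integration by parts shows that $v^\top\psi$ behaves like $v^\top S$ for vectors $v$ computed from the treatments and covariates. Suppose the outcome were linear in $X$ with coefficient $(\mathbf X^\top\mathbf X)^+\psi$, where $+$ denotes the pseudoinverse. Its population mean would be zero, but its weighted mean would behave like

$$W^\top\mathbf X(\mathbf X^\top\mathbf X)^+S=\sum_iW_i(1-\pi_i)\approx\tfrac12 .$$

This outcome is not allowed, because a regression function must be fixed before the sample is drawn. We therefore construct a prior on the covariate distribution, together with a matrix $B$ chosen before sampling. On the span of the sample, the posterior mean of $B$ acts almost exactly as a multiple of $(\mathbf X^\top\mathbf X)^+$. The work lies in keeping $B$ small enough that the bias survives, up to logarithms, when the outcome is scaled into $[-1,1]$.

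### 3.3 Estimators attaining the bounds

Take disjoint subsamples $I_1,I_2,I_3$, each of size $n_1=\lfloor n/3\rfloor$. The first is used to fit a propensity score that is approximately calibrated on many half-spaces.

Let $\mathcal T=\{1,\frac12,\frac14,\ldots\}\cap[1/n,1]$. For $t\in\mathcal T$, put $k_t=\lceil128M^2t^{-2}\log(8n)\rceil$. With $e_j$ the coordinate vectors, consider averages of $k_t$ elements of $\{0,\pm2Me_0,\ldots,\pm2Me_p\}$, repetitions allowed. Let $\mathcal N_t$ be the set of such averages with at most $2s+1$ nonzero entries. Set

$$\Lambda_t=\log(n^3|\mathcal N_t|),\qquad J_{t,v}=\{i\in I_1:v^\top f(X_i)>t/2\}.$$

Let $\hat\gamma$ be a measurably chosen element of $\Gamma$ satisfying

$$\Big|\sum_{i\in J_{t,v}}\{T_i-\pi(X_i;\hat\gamma)\}\Big|\le(|J_{t,v}|\Lambda_t)^{1/2}\quad\text{for all }t\in\mathcal T,\ v\in\mathcal N_t, \tag{2}$$

with $\hat\gamma=0$ if there is none.

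**Proposition 3.** *Let $\delta(x)=(\hat\gamma-\gamma^*)^\top f(x)$, and let $X$ be a new independent covariate vector. Uniformly over $\mathcal P(p,s)$,*

$$E\{\delta^2(X)\}\le CsL^2/n,\qquad E\{\delta^4(X)\}\le CL^3/n .$$

Write $\hat\pi(x)=\pi(x;\hat\gamma)$ and $\hat f(x)=\{1-\hat\pi(x)\}f(x)$. A subscript $i$ denotes evaluation at $X_i$. Let $H$ be the orthogonal projection onto the column space of the matrix with rows $\hat f_i^\top$, $i\in I_2$. Our weighting estimator is

$$\hat\mu_{\rm W}=\frac1{n_1}\sum_{i\in I_2}\frac{T_iY_i}{\hat\pi_i}\Big\{1+\sum_{j\in I_2,\,j\ne i}H_{ij}\Big(1-\frac{T_j}{\hat\pi_j}\Big)\Big\}. \tag{3}$$

This is a second-order correction of the type introduced by Robins et al. (2008).

If the law $P_X$ of $X$ is known, put $\Sigma=\int\hat f\hat f^\top dP_X$. Define the weighting estimator $\hat\mu_{\rm K}$ by replacing $H_{ij}$ in (3) with $\hat f_i^\top\Sigma^+\hat f_j/(n_1-1)$.

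The third estimator adapts the construction of Wang & Shah (2024). Choose $(\hat u_i)_{i\in I_2}$, subject to $|\hat u_i|\le1+e^M$, to minimize

$$\Big\|\frac1{n_1}\sum_{i\in I_2}\hat u_i\hat f_i-\frac1{n_1}\sum_{i\in I_3}\frac{T_iY_i}{\hat\pi_i}\hat f_i\Big\|_\infty, \tag{4}$$

and set $\hat\mu_{\rm O}=n_1^{-1}\sum_{i\in I_2}\{T_iY_i/\hat\pi_i+\hat u_i(1-T_i/\hat\pi_i)\}$.

**Proposition 4.** *Uniformly over $\mathcal P(p,s)$:*

- (i) $E(\hat\mu_{\rm W}-\mu^1)^2\le CL^3r^2(n,p,s)$;
- (ii) $E(\hat\mu_{\rm K}-\mu^1)^2\le C(L^3/n+p/n^2)$;
- (iii) $E(\hat\mu_{\rm O}-\mu^1)^2\le CL^3/n$.

The leading bias of (3) is bounded by a multiple of $n_1^{-1}\sum_iH_{ii}|\delta_i|$. The leverages lie in $[0,1]$ and sum to at most $2\bar p$. Hölder's inequality and the fourth-moment bound then give $(\bar p/n)^{3/4}n^{-1/4}=\bar p^{3/4}/n$, up to logarithms. By Proposition 1, no further outcome-free correction removes this term in the worst case.

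## 4 Additional discussion

**Scope of the lower bound.** Setting the control outcome to zero extends the lower bound to estimators of the average treatment effect that are linear in all observed outcomes. The bound also holds over any larger class, including one that permits misspecification.

For $p<n$, the hard distributions place the confounding in a subpopulation of probability about $p/n$. The threshold $n^{2/3}$ therefore concerns arbitrary bounded covariates, and we do not claim it for Gaussian covariates. Nor do we prove a lower bound with a compatibility constant fixed independently of $n$.

**Scope of the upper bounds.** Proposition 4 assumes a correctly specified propensity score and known $M$ and $s$. The weights in (3) can be negative, and we give no efficient algorithm for (2). These estimators serve to show that the lower bound is sharp.

**Related work on rates.** Lower bounds for unrestricted estimators are available under sparsity (Bradic et al. 2019; Wang & Shah 2024) and with discrete covariates (Zeng et al. 2024). By Proposition 4(iii), no bound of that kind can give Proposition 1. Su et al. (2023) showed that IPW based on maximum likelihood can lose root-$n$ consistency beyond $p=\sqrt n$. Their condition $p\lesssim n^{2/3}$ for a debiased version is a sufficient condition, under assumptions different from ours. To our knowledge, the rate in Proposition 1 has not been published before.

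There are precedents in other models. Cai & Low (2004) showed that linear estimators can have suboptimal rates over nonconvex parameter spaces. Derumigny & Schmidt-Hieber (2023) proved that bias cannot be removed cheaply in sparse Gaussian models. Kong & Valiant (2018) found a polynomial gap between known and unknown covariance for estimating explained variance.

**Sources of the techniques.** Integration by parts against a prior is the idea behind the van Trees inequality (Gill & Levit 1995). Unbiased estimates of matrix powers from distinct observations are used by Kong & Valiant (2018) to build estimators. Here they are applied to latent variables to build a hard outcome. Polynomials with bounded coefficients that are very small near one were studied by Borwein et al. (1999).

Corrections like (3) with an empirical Gram matrix appear in Liu et al. (2017) and, for randomized experiments, in Lu et al. (2023). The sets $\mathcal N_t$ come from Maurey's sampling argument (Pisier 1981).

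---

# Supplementary Material

## I Technical details

### I.1 Proof of Proposition 2

It suffices to take $p=nK^7$. Further covariates can be independent fair signs multiplied by $1/K$, and these act only as independent random numbers in (1).

We take $n$ large throughout. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in $s$ and the estimator. For example, $e^{-cK}$ is negligible. Set

$$\nu=p+nK^5,\qquad N=\nu+n,\qquad \kappa=p^{1/2}K^{-3},\qquad h=n^{-1/2}K^{-3},\qquad \eta=\frac s{2p},$$

$$\sigma=K^4(np/s)^{1/2},\qquad \alpha=\frac1{K^7\sigma},\qquad \Delta=\alpha\kappa=K^{-14}(s/n)^{1/2}.$$

**The prior on the covariate distribution.** Let $g=(g_1,\ldots,g_N)$, with $g_a\in\mathbb R^p$, have density proportional to

$$\det(\Omega)^{-n/2}\exp\{-\operatorname{tr}(\Omega)/2\},\qquad \Omega=\sum_{a=1}^Ng_ag_a^\top .$$

Without the determinant, $\Omega$ would have the Wishart law $\mathcal W_p(N,I)$. The form of the Wishart density shows that the prior is proper and that $\Omega\sim\mathcal W_p(\nu,I)$.

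Given $g$, let $Z_1,\ldots,Z_n$ be independent $\mathrm N(0,\Omega^{-1})$ vectors, forming the rows of $Z$. Define

$$G=ZZ^\top,\qquad \Psi=(I+Z^\top Z)^{-1},\qquad \Phi=I-\Psi .$$

The matrices $\Phi$ and $\Psi$ commute and lie between $0$ and $I$, and $\Phi$ has rank at most $n$.

**Lemma 1.** *(i) Given $Z$, the $g_a$ are independent $\mathrm N(0,\Psi)$.*

*(ii) Except with negligible probability, the eigenvalues of $\kappa^2\Omega^{-1}$ lie in $[K^{-6}/9,\,36K^{-2}]$, and the following event holds:*

$$\mathcal G=\Big\{\max_{i,j}|\kappa Z_{ij}|\le1,\quad \tfrac12K^2I\preceq G\preceq2K^2I\Big\}.$$

**Proof.** The determinant cancels in the joint density of $(g,Z)$. That density is proportional to $\exp\{-\frac12\sum_ag_a^\top(I+Z^\top Z)g_a\}$, which gives (i).

For (ii), note that $\sqrt\nu-\sqrt p\ge\sqrt p/(3K^2)$. Lemma 5(i) with $t=\sqrt p/(6K^2)$ puts the eigenvalues of $\Omega$ in $[p/(36K^4),9p]$. This gives the first claim, and a Gaussian tail bound then controls $\max|\kappa Z_{ij}|$.

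Write $Z=Z_0\Omega^{-1/2}$, where $Z_0$ is a standard Gaussian matrix independent of $\Omega$. Then $V_1=Z_0Z_0^\top\sim\mathcal W_n(nK^7,I)$. By Lemma 5(ii), $V_2=V_1^{1/2}G^{-1}V_1^{1/2}\sim\mathcal W_n(nK^5+n,I)$. Lemma 5(i) with $t=\sqrt n$ shows that their eigenvalues are $nK^7\{1+o(1)\}$ and $nK^5\{1+o(1)\}$, respectively. The bound on $G=V_1^{1/2}V_2^{-1}V_1^{1/2}$ follows. $\square$

Let $Q_0=I$. For $j\ge1$, let $Q_j$ be the average of

$$(I-g_{a_1}g_{a_1}^\top)\cdots(I-g_{a_j}g_{a_j}^\top)$$

over all ordered tuples of distinct indices. Then $Q_j$ is symmetric, depends only on $g$, and satisfies $E(Q_j\mid Z)=\Phi^j$.

**Lemma 2.** *For $j\le K^2$ and $u,u'\in\mathbb R^p$,*

$$\operatorname{var}(u^\top Q_ju'\mid Z)\le4K^6\|u\|^2\|u'\|^2/p .$$

**Proof.** Take $\|u\|=\|u'\|=1$ and condition on $Z$. Write $(u^\top Q_ju')^2$ as an average over two independent uniform tuples, displayed as two rows of $j$ positions. An index occurring in only one row contributes $\Phi$. For an index occurring in both, the matrix $F=I-g_ag_a^\top$ satisfies

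$$E(F_{kl}F_{k'l'})=\Phi_{kl}\Phi_{k'l'}+\Psi_{kk'}\Psi_{ll'}+\Psi_{kl'}\Psi_{lk'} .$$

Call the last two terms *parallel* and *crossed*.

The second moment is therefore a sum over diagrams. A diagram is a partial matching between the positions of the two rows, with each pair labeled parallel or crossed. Unmatched positions carry $\Phi$. A diagram with $k$ pairs is weighted by the probability that the tuples agree at those pairs, namely

$$\{N(N-1)\cdots(N-k+1)\}^{-1}\le p^{-k}.$$

The empty diagram gives the squared mean, so we must bound the sum over $k\ge1$.

Cut each row at its matched positions. Each resulting segment is a power of $\Phi$, and an empty segment is $I$. There are four outer segments, ending in $u$ or $u'$, and $2(k-1)$ inner segments. The factors $\Psi$ join the segments into two open chains and some closed cycles.

Each open chain has absolute value at most one. Each cycle alternates between the rows, uses only inner segments, and contributes a trace. This trace lies in $[0,p]$, and it is at most $n$ if the cycle contains a factor $\Phi$.

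Call a cycle of two empty segments a *link*. A link arises exactly when adjacent positions $(i,i+1)$ are matched to $(i',i'+1)$ with both labels parallel, or to $(i',i'-1)$ with both labels crossed. Links group the $k$ pairs into $d\ge1$ maximal runs, and there are $k-d$ links. A run is determined by its first pair, its length and its label. Hence at most $(2j^3)^d\le(2K^6)^d$ diagrams have $d$ runs.

There are $2(d-1)$ inner segments outside the links. A cycle with $2l$ segments that is not a link contributes at most $n^l$. Indeed, for $l=1$ it contains $\Phi$, and for $l\ge2$ we have $p\le n^2$. The weighted value of a diagram is thus at most

$$p^{-k}p^{k-d}n^{d-1}=p^{-1}K^{-7(d-1)}$$

in absolute value. Summing gives $p^{-1}\sum_{d\ge1}(2K^6)^dK^{-7(d-1)}\le4K^6/p$. $\square$

**Lemma 3.** *There is a symmetric matrix $B$, depending only on $g$, with the following properties.*

*(i) For all $u,u'\in\mathbb R^p$,*

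$$\operatorname{var}(u^\top Bu'\mid Z)\le CK^8\|u\|^2\|u'\|^2/p,\qquad E(\|Bu\|^2\mid Z)\le CK^8\|u\|^2 .$$

*(ii) On $\mathcal G$, the matrix $\bar B=E(B\mid Z)$ satisfies $\bar BZ^\top=Z^\top G^{-1}A$, where $A$ is symmetric and $0\preceq I-A\preceq(4/K)^KI$.*

**Proof.** Let $\beta_k=\binom{2K}{K+k}/\binom{2K}K\in(0,1]$ for $|k|\le K$, and define

$$\chi(t)=\sum_{k=-K}^K(-1)^k\beta_kt^{k^2},\qquad \varphi(t)=\frac{(1-t)\{1-\chi(t)\}}t=\sum_{j=0}^{K^2}c_jt^j .$$

Since $\chi(0)=1$, the function $\varphi$ is a polynomial, and $\sum_j|c_j|\le4K$. Put $B=\sum_jc_jQ_j$, so that $\bar B=\varphi(\Phi)$.

The variance bound follows from Lemma 2 and the triangle inequality for standard deviations. Summing it over coordinate vectors and using $\|\bar B\|\le4K$ gives the second bound in (i).

For $y\ge0$ and $\zeta\sim\mathrm N(0,2y)$, we have $e^{-yk^2}=E(e^{\mathrm ik\zeta})$. The binomial theorem gives

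$$\chi(e^{-y})=\binom{2K}K^{-1}E\big[\{2\sin(\zeta/2)\}^{2K}\big].$$

Hence $0\le\chi(e^{-y})\le E(\zeta^{2K})\le(2Ky)^K$. On $\mathcal G$, each eigenvalue $\lambda$ of $G$ satisfies $\lambda/(1+\lambda)=e^{-y}$ with $y\le1/\lambda\le2/K^2$.

Finally, $\Phi Z^\top=Z^\top G(I+G)^{-1}$, and $(1-t)/t=1/\lambda$ at $t=\lambda/(1+\lambda)$. Thus (ii) holds with $A=I-\chi\{G(I+G)^{-1}\}$. $\square$

**The prior on the propensity score.** Set the intercept to zero and write $\gamma=(\gamma_1,\ldots,\gamma_p)^\top$. Independently of $(g,Z)$, let the $\gamma_j/h$ be independent integers with mass function

$$\rho(l)=(1-\eta)1\{l=0\}+\eta\tanh\{1/(2K)\}e^{-|l|/K}.$$

The expected number of nonzero coordinates is at most $s/2$, and $s\ge2K$. So, except with negligible probability, at most $s$ coordinates are nonzero and $\max_j|\gamma_j|\le K^2h$. In that case $\|\gamma\|_1\le1/K\le M$. Also $E(\gamma_j)=0$ and $E(\gamma_j^2)\le C\eta K^2h^2$.

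For $0<|k|\le K$, put $a_k=(-1)^{k+1}\beta_k/k$. Define

$$\mathsf D_jF(\gamma)=\frac1h\sum_ka_kF(\gamma+khe_j),\qquad \psi_j=\frac{\sum_ka_k\rho(\gamma_j/h-k)}{h\rho(\gamma_j/h)} .$$

The operator $\mathsf D_j$ is the central difference formula. It gives the derivative, at the middle node, of the polynomial interpolating $F$ at $\gamma+khe_j$, $|k|\le K$. For bounded $F$ and $j\ne l$, shifting the summation index gives

$$E\{\psi_jF(\gamma)\}=E\{\mathsf D_jF(\gamma)\},\qquad E\{\psi_j\psi_lF(\gamma)\}=E\{\mathsf D_j\mathsf D_lF(\gamma)\}. \tag{S1}$$

Since $a_k$ is odd and $\rho$ is even, $\psi_j=0$ when $\gamma_j=0$. For $l\ne0$, we have $\rho(l-k)/\rho(l)\le e+1\{k=l\}\,3eK/\eta$. Hence $|\psi_j|\le5eK/(\eta h)$, and

$$\psi_j^2\le C\sigma^2\eta^{-1}1\{\gamma_j\ne0\},\qquad E\|\psi\|^2\le Cp\sigma^2 . \tag{S2}$$

For now use the untruncated covariates $X_i=\kappa Z_i$, with matrix $\mathbf X=\kappa Z$. Draw the $T_i$ independently with probabilities $\pi_i=(1+e^{-\gamma^\top X_i})^{-1}$, and put $S=\mathbf X^\top(T-\pi)$. Let $\mathcal D$ consist of $Z$, $T$ and the estimator's random numbers. Given $Z$, the vector $g$ is independent of $(\gamma,\mathcal D)$.

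**Lemma 4.** *Let $v\in\mathbb R^p$ and $v_0\in\mathbb R$ be functions of $\mathcal D$ that vanish outside $\mathcal G$, with $\|v\|\le\Delta$ and $|v_0|\le p$. Then, up to a negligible term,*

$$E(v^\top\psi-v_0)^2\le E(v^\top S-v_0)^2+C\sigma^2\Delta^2 .$$

**Proof.** *Step 1: replacing differences by derivatives.* Let $U$ be a function of $\mathcal D$ that vanishes outside $\mathcal G$, with $|U|\le p$. Let $F(\gamma)$ be its expectation when the coefficient vector is $\gamma\in\mathbb R^p$. For real $x$ and $|y|<\pi$,

$$\frac{1+|e^{x+\mathrm iy}|}{|1+e^{x+\mathrm iy}|}\le\frac1{\cos(y/2)} .$$

Write $F$ as an expectation of a sum over $T\in\{0,1\}^n$, and use $|X_{ij}|\le1$ on $\mathcal G$. It follows that $F$ extends analytically in any two coordinates to imaginary parts of size at most $n^{-1/2}$. There $|F|\le p\cos(n^{-1/2})^{-n}\le2p$.

Suppose a function of one variable is analytic and bounded by $b$ on this strip. By Cauchy's estimate, its derivative of order $2K+1$ is at most $(2K+1)!\,b\,n^{K+1/2}$ on the real line. The interpolation remainder then bounds the error of the central difference formula by

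$$(K!)^2h^{2K}\,b\,n^{K+1/2}\le b\sqrt n\,K^{-4K}.$$

Thus $(\mathsf D_j-\partial_j)F$ is uniformly negligible. For $j\ne l$, the same is true of

$$(\mathsf D_j\mathsf D_l-\partial_j\partial_l)F=\mathsf D_j(\mathsf D_l-\partial_l)F+(\mathsf D_j-\partial_j)\partial_lF .$$

Here we use that $\mathsf D_j$ has supremum-norm operator bound $2K/h$, and that $|\partial_lF|\le2p\sqrt n$ on the strip in coordinate $j$.

Let $V=\sum_i\pi_i(1-\pi_i)X_iX_i^\top$. Differentiating the logistic likelihood and applying (S1), we obtain, up to negligible terms,

$$E(U\psi_j)=E(US_j),\qquad E(U\psi_j\psi_l)=E\{U(S_jS_l-V_{jl})\}\quad(j\ne l).$$

*Step 2: off-diagonal terms.* Apply these identities with $U=v_0v_j$ and $U=v_jv_l$. Since $V\succeq0$ and $V_{jj}\le n/4$ on $\mathcal G$,

$$\sum_{j\ne l}v_jv_l(S_jS_l-V_{jl})\le(v^\top S)^2+n\Delta^2/4 .$$

As $n\le\sigma^2$, it remains to bound $\sum_jE(v_j^2\psi_j^2)$.

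*Step 3: diagonal terms.* Fix $Z\in\mathcal G$ and all coordinates of $\gamma$ except the $j$th. Let $0<|x|\le K^2h=1/(K\sqrt n)$. Under $\gamma_j=x$, the log likelihood ratio of $T$ for $\gamma_j=x$ against $\gamma_j=0$ is a sum of $n$ independent terms, each with range at most $|x|$. Its mean is at most $nx^2/8\le1/8$. By Hoeffding's inequality, it exceeds one with probability at most $e^{-K^2}$. Therefore

$$E(v_j^2\mid\gamma_j=x)\le e\,E(v_j^2\mid\gamma_j=0)+e^{-K^2}\le2e\,E(v_j^2)+e^{-K^2}.$$

Values $|x|>K^2h$ have negligible prior probability. Together with (S2) and $P(\gamma_j\neq0)\le\eta$, this gives $\sum_jE(v_j^2\psi_j^2)\le C\sigma^2\Delta^2$ up to a negligible term. $\square$

**Completion of the proof.** Let $[\,\cdot\,]$ denote coordinatewise truncation to $[-1,1]$. Draw $\theta$ uniformly from $[-1,1]$, independently of everything else. Given $(g,\gamma,\theta)$, generate each unit by

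$$X_i=[\kappa Z_i],\qquad P(T_i=1\mid X_i)=\frac1{1+e^{-\gamma^\top X_i}},\qquad Y_i^1=\frac{\theta+[\alpha\psi^\top BX_i/\kappa]+[\xi_i]}3,$$

where the $\xi_i\sim\mathrm N(0,1/K)$ are independent of all other variables. By symmetry, $E(X_i)=0$ and $\mu^1=\theta/3$.

When $\Omega$ satisfies Lemma 1(ii), $E(\|X_i-\kappa Z_i\|^2\mid g)$ is negligible. Hence, except with negligible prior probability, this distribution belongs to $\mathcal P(p,s)$ and satisfies the stated eigenvalue bounds. It suffices to show that $|\hat\mu-\mu^1|\le\Delta/K$ has probability $o(1)$ after averaging over the prior.

*Removing the truncations.* By Lemma 3(i), (S2) and Markov's inequality, $\|B\psi\|^2\le K^9p\sigma^2$ with probability $1-O(1/K)$. When this and the bound on $\Omega$ hold, the variable $\alpha\psi^\top BZ_i$ is, given $(g,\gamma)$, centered normal with variance at most

$$\alpha^2\cdot K^9p\sigma^2\cdot36K^4/p=36/K .$$

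So with probability $1-o(1)$, no truncation affects any of the $n$ units.

We may therefore couple the experiment to the untruncated one used in Lemma 4, evaluating the weights at the truncated covariates. With $W_i=T_iw_i$, it suffices to show that in the untruncated experiment

$$\theta\Big(\sum_iW_i-1\Big)+\alpha\psi^\top BZ^\top W+W^\top\xi \tag{S3}$$

lies in $[-3\Delta/K,3\Delta/K]$ with probability $o(1)$.

*Reducing to stable weights.* If $|\sum_iW_i-1|>\Delta/8$, integration over $\theta$ bounds the conditional probability by $24/K$. If $\|W\|>\Delta$, integration over $\xi$ bounds it by $3/\sqrt K$. It remains to consider

$$\mathcal A=\mathcal G\cap\Big\{\Big|\sum_iW_i-1\Big|\le\Delta/8,\ \|W\|\le\Delta\Big\},$$

which is determined by $\mathcal D$. Redefine $W=0$ outside $\mathcal A$. On $\mathcal A$, the first term of (S3) is at most $\Delta/8$ in absolute value. The last term has second moment at most $\Delta^2/K$. The proposition thus follows from

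$$E\big(\alpha\psi^\top BZ^\top W-\tfrac12\Delta1_{\mathcal A}\big)^2=o(\Delta^2). \tag{S4}$$

*Proof of (S4).* Put $v=\bar BZ^\top W$ and $v_0=\kappa1_{\mathcal A}/2$. We have $\|Z^\top W\|^2\le2K^2\Delta^2$. Conditioning on $(\gamma,\mathcal D)$ and applying Lemma 3(i) and (S2) gives

$$\alpha^2E(\psi^\top BZ^\top W-v^\top\psi)^2\le C\alpha^2K^{10}\sigma^2\Delta^2=CK^{-4}\Delta^2 . \tag{S5}$$

By Lemma 3(ii), on $\mathcal A$ we have $\|v\|^2=W^\top AG^{-1}AW\le\Delta^2$ and $v^\top S=\kappa W^\top A(T-\pi)$. Since $W_iT_i=W_i$,

$$\frac{v^\top S}\kappa-\frac12=\frac12\Big(\sum_iW_i-1\Big)+\sum_iW_i\Big(\frac12-\pi_i\Big)+W^\top(A-I)(T-\pi).$$

The right side is at most $\Delta(1+\|\mathbf X\gamma\|)$ in absolute value. On $\mathcal G$,

$$E(\|\mathbf X\gamma\|^2\mid Z)=\kappa^2\operatorname{tr}(G)E(\gamma_1^2)\le Cs .$$

Lemma 4 now gives, up to a negligible term,

$$\alpha^2E(v^\top\psi-v_0)^2\le C\Delta^4s+CK^{-14}\Delta^2 .$$

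This is $o(\Delta^2)$, because $\Delta^2s=K^{-28}s^2/n\le K^{-28}$. Combining it with (S5) proves (S4). $\square$

### I.2 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Counting either the terms of an average or its nonzero entries gives

$$|\mathcal N_t|\le\min\big[(2p+3)^{k_t},\ \{(p+1)(2k_t+1)\}^{2s+1}\big].$$

Hence $\Lambda_t\le CL\min(L/t^2,s)$.

By Hoeffding's inequality, $\gamma^*$ violates a given constraint in (2) with probability at most $2e^{-2\Lambda_t}$. By the lower-tail Chernoff bound,

$$n_1P_X\{v^\top f(X)>t/2\}\le2|J_{t,v}|+8\Lambda_t \tag{S6}$$

fails with probability at most $e^{-\Lambda_t}$. With probability at least $1-1/n$, therefore, $\gamma^*$ is feasible and (S6) holds for all $(t,v)$. Work on this event.

Fix $t\in\mathcal T$ and let $b$ be either of $\pm(\hat\gamma-\gamma^*)$. Then $b$ is the mean of a random element of $\{0,\pm2Me_j:b_j\ne0\}$. The average $v$ of $k_t$ independent copies belongs to $\mathcal N_t$. For each $x\in[-1,1]^p$, Hoeffding's inequality shows that $|(v-b)^\top f(x)|>t/4$ has probability at most $1/(4n)$.

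Call such an $x$ bad. The number of bad points in $I_1$, plus $n$ times the $P_X$-measure of the bad set, has expectation less than one. So some $v\in\mathcal N_t$ has no bad point in $I_1$ and a bad set of measure less than $1/n$.

For this $v$, every $i\in J_{t,v}$ has $b^\top f(X_i)>t/4$. The differences $\pi(X_i;\hat\gamma)-\pi(X_i;\gamma^*)$ on $J_{t,v}$ then share a sign and have size at least $ct$. Since both vectors satisfy (2),

$$ct|J_{t,v}|\le2(|J_{t,v}|\Lambda_t)^{1/2},$$

and so $|J_{t,v}|\le C\Lambda_t/t^2$. By (S6),

$$P_X\{b^\top f(X)>t\}\le P_X\{v^\top f(X)>t/2\}+\frac1n\le\frac{C\Lambda_t}{nt^2}.$$

Since $|\delta|\le2M$, summing over dyadic levels gives, for $k=2,4$,

$$\int|\delta|^kdP_X\le(2/n)^k+\frac Cn\sum_{t\in\mathcal T}t^{k-2}\Lambda_t .$$

There are at most $CL$ levels, which yields both bounds. The exceptional event contributes at most $C/n$. $\square$

**Proof of Proposition 4.** Put $U_i=T_iY_i/\hat\pi_i$ and $V_i=1-T_i/\hat\pi_i$. These are bounded by a constant. Given the first subsample and $X_i$, their means are

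$$u_i=(1-d_i)m_i^*,\qquad d_i=1-\pi(X_i;\gamma^*)/\hat\pi_i,$$

respectively. Taylor expansion on $[-M,M]$ gives

$$d_i=\hat f_i^\top(\hat\gamma-\gamma^*)+q_i,\qquad |q_i|\le C\delta_i^2,\qquad |d_i|\le C|\delta_i| . \tag{S7}$$

Also $u_i(1+d_i)=m_i^*(1-d_i^2)$. The average $\bar m$ of the $m^*_i$ over $I_2$ satisfies $E(\bar m-\mu^1)^2\le1/n_1$. All sums and vectors below are indexed by $I_2$.

(i) Let $H^\circ=H-\operatorname{diag}(H)$, so that $n_1\hat\mu_{\rm W}=\sum_iU_i+U^\top H^\circ V$. Then $\|H^\circ\|\le1$, and the squared Frobenius norm of $H^\circ$ is at most $n_1$.

Condition on the first subsample and the covariates in $I_2$. The pairs $(U_i,V_i)$ are independent, and

$$U^\top H^\circ V-u^\top H^\circ d=(U-u)^\top H^\circ d+u^\top H^\circ(V-d)+(U-u)^\top H^\circ(V-d).$$

Each term on the right has mean zero and variance at most $Cn_1$. So the conditional variance of $\hat\mu_{\rm W}$ is at most $C/n$.

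By (S7), $(I-H)d=(I-H)q$. The conditional mean of $\hat\mu_{\rm W}-\bar m$ is therefore

$$-\frac1{n_1}\Big\{\sum_im_i^*d_i^2+u^\top(I-H)q+\sum_iu_iH_{ii}d_i\Big\}.$$

The first two terms contribute at most $C(n_1^{-1}\sum_i\delta_i^4)^{1/2}$ in absolute value. For the third, use $0\le H_{ii}\le1$ and $\sum_iH_{ii}\le2\bar p$. Hölder's inequality gives

$$\Big(\frac1{n_1}\sum_iH_{ii}|\delta_i|\Big)^2\le\min\bigg\{\frac{2\bar p}{n_1}\cdot\frac1{n_1}\sum_i\delta_i^2,\ \Big(\frac{2\bar p}{n_1}\Big)^{3/2}\Big(\frac1{n_1}\sum_i\delta_i^4\Big)^{1/2}\bigg\}.$$

By Jensen's inequality and Proposition 3, the expectation is at most $Cn^{-2}\min(s\bar pL^2,\ \bar p^{3/2}L^{3/2})$. This proves (i).

(ii) Condition only on the first subsample. Let $\Pi$ be the orthogonal projection in $L_2(P_X)$ onto the span of the components of $\hat f$. Its kernel is $\hat f(x)^\top\Sigma^+\hat f(x')$, which has second moment at most $p+1$. By (S7), the conditional bias of $\hat\mu_{\rm K}$ is

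$$-\int m^*d^2\,dP_X-\int u\,(I-\Pi)q\,dP_X ,$$

whose square is at most $C\int\delta^4dP_X$.

The correction term is a second-order U-statistic. Its one-variable projections are $U_i(\Pi d)(X_i)$ and $V_i(\Pi u)(X_i)$, which have bounded second moments. Hoeffding's decomposition bounds the conditional variance by $C(1/n+p/n^2)$. Proposition 3 gives (ii).

(iii) The vector $u$ is feasible in (4). At $u$, given the first subsample, the expression inside the norm is a difference of two averages of bounded independent vectors with the same mean. Its squared supremum norm has expectation at most $CL/n$. Since $\hat u$ is a minimizer,

$$E\Big\|\frac1{n_1}\sum_i(\hat u_i-u_i)\hat f_i\Big\|_\infty^2\le CL/n .$$

Condition on the first and third subsamples and the covariates in $I_2$. Then $\hat\mu_{\rm O}$ has variance at most $C/n$, and $\hat\mu_{\rm O}-\bar m$ has mean

$$\frac1{n_1}\sum_i\{(\hat u_i-u_i)d_i-m_i^*d_i^2\}.$$

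By (S7), $\|\hat\gamma-\gamma^*\|_1\le2M$ and Proposition 3, this has second moment at most $CL^3/n$. $\square$

### I.3 Proof of Proposition 1

The upper bound follows from Proposition 4(i) and Markov's inequality.

For the lower bound, first take $X=0$, $\gamma^*=0$ and $Y^1\in\{-1,1\}$ with mean $\pm c/\sqrt n$. For small $c$, the two laws of the sample are at total variation distance less than $1/2$. Hence $R(n,p,s)\ge c/\sqrt n$.

Next put

$$K=\lceil(\log n)^2\rceil,\qquad n_0=\lfloor\bar p/K^7\rfloor,\qquad s_0=\min(s,\sqrt{n_0}),$$

and let $n_*$ be a large constant. If $n_0<n_*$ or $s_0<2K$, then $r(n,p,s)\le CK^7/\sqrt n$, and the preceding bound suffices.

Otherwise Proposition 2 applies with sample size $n_0$ and sparsity $s_0$. Put $\varepsilon_0=K^{-15}(s_0/n_0)^{1/2}$. For $n_*$ large, every weighting estimator based on $n_0$ observations errs by more than $\varepsilon_0$ with probability above $1/2$, under some $P\in\mathcal P(p,s_0)$ with zero intercept.

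Let $a=n_0/(2n)$. For any such $P$, define $P_a$ as follows. With probability $a$, draw a unit from $P$. Otherwise set $X=0$ and $Y^1=0$, and draw $T$ as a fair coin. Because the intercept is zero, $P_a\in\mathcal P(p,s)$. Also $\mu^1(P_a)=a\mu^1(P)$.

Suppose a weighting estimator $\hat\mu$ has error at most $a\varepsilon_0$ with probability at least $3/4$ throughout $\mathcal P(p,s)$. Given $n_0$ observations from $P$, simulate $n$ observations from $P_a$ using independent random numbers, and report $\hat\mu/a$. Report zero if more than $n_0$ units from $P$ are needed, which has probability at most $e^{-n_0/6}$.

The added units have zero outcomes, so this is a weighting estimator based on $n_0$ observations. It errs by more than $\varepsilon_0$ with probability at most $1/4+e^{-n_0/6}<1/2$, a contradiction. Since $n_0\ge\bar p/(2K^7)$, we conclude that

$$R(n,p,s)\ge a\varepsilon_0=\frac{(s_0n_0)^{1/2}}{2nK^{15}}\ge\frac{c\,\min\{(s\bar p)^{1/2},\bar p^{3/4}\}}{nK^{81/4}} .$$

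Finally, $K^{81/4}\le C(\log n)^{41}$. Combining the two lower bounds completes the proof. $\square$

### I.4 Technical tools

Part (i) of the following lemma is from Davidson & Szarek (2001, Theorem II.13). Part (ii) is from Muirhead (1982, Theorem 3.2.11).

**Lemma 5.** *Let $V\sim\mathcal W_k(l,I)$ with $l\ge k$.*

*(i) For $t>0$, with probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $V$ lie in $[\sqrt l-\sqrt k-t,\ \sqrt l+\sqrt k+t]$.*

*(ii) If $A$ is a fixed $j\times k$ matrix of rank $j$, then $(AV^{-1}A^\top)^{-1}\sim\mathcal W_j\{l-k+j,(AA^\top)^{-1}\}$.*
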